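# CONDITION-FREE ITERATION BOUNDS FOR THE MODIFIED DAVIDON METHOD ON SELF-CONCORDANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1968 Myers proved that the conjugate gradient method, Davidon's method, and a modified Davidon method of her own take identical steps on a quadratic function. The modified method works in cycles of at most $n$ line searches, where $n$ is the number of variables. It is analyzed here, in exact arithmetic, for self-concordant functions that have a minimizer.

The main result is that a cycle does the work of a Newton step, up to a logarithmic factor. From any starting point and any positive definite starting matrix, with exact searches or Wolfe searches that try the unit step first, the optimality gap falls from $\Delta_0$ to $\varepsilon$ in $O(1+\Delta_0(1+\ln n)^2+\ln\ln(1/\varepsilon))$ cycles. No condition number appears. With a suitable Wolfe search, conditioning enters the number of function and gradient evaluations only through a double logarithm.

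With exact searches, the worst-case constant of $n$-step quadratic convergence of the gap is of order $\ln^2 n$, and the worst-case order of convergence per cycle is $1+\sqrt2$. For $n\ge3$, the Davidon, BFGS and conjugate gradient methods with exact searches admit no iteration bound depending only on $n$, $\Delta_0$ and $\varepsilon$.

## INTRODUCTION

Let $f$ be a smooth convex function of $n$ variables with gradient $g$ and minimizer $x^*$, and write $\Delta(x)=f(x)-f(x^*)$. Newton's method is indifferent to the scaling of the variables. Nesterov and Nemirovskii (Refs. 1, 2) made this quantitative: if $f$ is self-concordant, the damped Newton method reduces the gap from $\Delta_0$ to $\varepsilon$ in $O(1+\Delta_0+\ln\ln(1/\varepsilon))$ steps, with absolute constants. Variable metric methods (Refs. 3, 4) aim at the same indifference using only the gradients met during successive line searches. The question considered here is whether any of them achieves it.

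Quadratic functions cannot decide the matter. Myers (Ref. 5) showed that on a quadratic the Davidon method coincides with the conjugate gradient method, and also with a modified scheme that keeps only the subtracted term of Davidon's update. For general functions she proposed accumulating the other terms separately and installing their sum as the metric every $n$ steps. Kelley and Myers (Ref. 6) tested this scheme numerically. Related projection methods were studied by Pearson (Ref. 7) and by McCormick and Ritter (Ref. 8).

The classical theorems on $n$-step quadratic convergence (Refs. 8–11) are local, and their constants depend on bounds for the Hessian. More recent explicit rates for BFGS depend on a condition number or on the quality of the starting matrix (Refs. 12, 13). This includes the affine-invariant analysis of Jin and Mokhtari (Ref. 14). A BFGS variant with a doubly exponential rate uses generalized eigenvectors of the Hessian and has a condition-dependent initial phase (Ref. 15). Davidon's own method can fail under strong Wolfe searches on a uniformly convex function (Ref. 16).

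It is shown below that, for self-concordant $f$, Myers' modified method needs at most

$$C\,n\left(1+\ell^2\Delta_0+\ln\ln\frac1\varepsilon\right),\qquad \ell=1+\ln n, \tag{1}$$

line searches, whatever the starting matrix. The searches may be exact, or may be Wolfe searches that try the unit step first. The constant depends only on the Wolfe parameters. The other two methods of Ref. 5 have no bound of this kind when $n\ge3$.

Newton's method can of course be imitated by differencing gradients at auxiliary points. Vladu (Ref. 17) has also designed a gradient-only interior point method, with a better dependence on $n$ than is obtained here, for strongly self-concordant barriers and well-conditioned problems. To the author's knowledge, (1) is the first condition-free bound for a secant method that learns only from its own descent steps.

## THE ALGORITHM AND THE FUNCTION CLASS REVIEWED

A *cycle* starts from a point $x_0$ and a symmetric positive definite matrix $H$. Put $Q_0=H$. For $i=0,1,\dots$ let $g_i=g(x_i)$ and $p_i=Q_ig_i$. As long as $p_i\neq0$, set

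$$x_{i+1}=x_i-\alpha_ip_i,\qquad s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i,$$

$$Q_{i+1}=Q_i-\frac{Q_iy_iy_i^TQ_i}{y_i^TQ_iy_i}. \tag{2}$$

The cycle ends at the first index $m$ with $p_m=0$. If $g_m=0$ the method stops. Otherwise the next cycle starts from $x_m$ and

$$H^+=Q_m+\sum_{i<m}\frac{s_is_i^T}{s_i^Ty_i}. \tag{3}$$

A cycle is *complete* if $m=n$. Then $Q_m=0$, and (3) is Myers' reset. Ref. 5 does not treat early ends for general functions. The convention (3) is taken from its equation (26).

The step $\alpha_i>0$ is found by an *exact search*, so that $s_i^Tg_{i+1}=0$, or by a *Wolfe search*, so that

$$f(x_{i+1})\le f(x_i)+\beta_1s_i^Tg_i,\qquad s_i^Tg_{i+1}\ge\beta_2s_i^Tg_i. \tag{4}$$

Here $0<\beta_1<\frac12$ and $\beta_1<\beta_2<1$. In the first Wolfe search of each cycle, $\alpha_0=1$ is to be taken if it satisfies (4).

The method is invariant under linear changes of variables when $H$ is transformed as an inverse Hessian. Since $H$ is arbitrary, coordinates may be chosen freely in the proofs. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\beta_1,\beta_2$. They are absolute for exact searches.

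**Lemma 1:** *Let $f$ be differentiable and strictly convex, with compact level sets. Then the cycle is well defined, $m\le n$, and $g_0$ and $g_m$ lie in the span of $y_0,\dots,y_{m-1}$. Moreover*

$$s_j^Ty_i=0\quad(i<j),\qquad s_j^Tg_j=s_j^Tg_0,\qquad p_j^Tg_j=p_j^TH^{-1}p_j, \tag{5}$$

*and $H^+$ is positive definite, with*

$$\det H^+=\det H\prod_{i<m}\frac{s_i^Ty_i}{y_i^TQ_iy_i}. \tag{6}$$

Choose coordinates in which $H=I$. Suppose that $y_0,\dots,y_{i-1}$ are independent and that $Q_i$ is the orthogonal projector whose kernel is their span. If $p_i\ne0$, then $p_i^Tg_i=|p_i|^2>0$, so a step is taken. Strict convexity gives $s_i^Ty_i>0$. Since $s_i$ is in the range of $Q_i$, it follows that $Q_iy_i\ne0$, and (2) continues the induction. This proves (5) and $m\le n$. The statement about spans follows from $Q_mg_0=Q_mg_m=0$.

Now extend the vectors $Q_iy_i/|Q_iy_i|$ to an orthonormal basis. Then $H^+=BB^T$, where the columns of $B$ are the vectors $s_i/(s_i^Ty_i)^{1/2}$ followed by the last $n-m$ basis vectors. In this basis $B$ is lower triangular. Its diagonal consists of the numbers $(s_i^Ty_i)^{1/2}/|Q_iy_i|$ followed by ones, which gives (6). ∎

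The following notation is used throughout:

$$t_i=|s_i|,\qquad u_i=s_i/t_i,\qquad v_i=y_i/t_i.$$

Let $U$ and $V$ have columns $u_i$ and $v_i$. By (5), $R=U^TV$ is upper triangular. If $D$ is its diagonal part, then (3) gives

$$H^+V=UD^{-1}R. \tag{7}$$

For exact searches $u_i^Tg_m=\sum_{j>i}u_i^Ty_j$, that is,

$$U^Tg_m=(R-D)\,t,\qquad t=(t_0,\dots,t_{m-1})^T. \tag{8}$$

Triangularity alone excludes the failure found in Ref. 16. Suppose $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. The diagonal entries of $R$ are at least $\mu$, and $|v_i|\le L$. Hence $|g_0|=|VR^{-1}U^Tg_0|$ is at most $|U^Tg_0|$ times a factor depending on $n$ and $L/\mu$. Each search lowers $f$ by at least $c(u_i^Tg_i)^2/L=c(u_i^Tg_0)^2/L$, so convergence is linear. However, the factor obtained by back substitution is exponential in $n$ and depends on the conditioning. Both defects must be removed to reach (1).

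From now on $f$ is *self-concordant*. This means that $f$ is $C^3$ on an open convex domain, has a positive definite Hessian, tends to infinity at the boundary, and satisfies

$$|f'''(x)[h,h,h]|\le2|h|_x^3,\qquad |h|_x^2=h^Tf''(x)h.$$

It is also assumed that $f$ has a minimizer. Examples are a linear function plus the logarithmic barrier of a polytope, and a suitable multiple of any strongly convex function with bounded third derivative.

Put $\omega(r)=r-\ln(1+r)$ and $\lambda(x)^2=g(x)^Tf''(x)^{-1}g(x)$. The following facts are standard (Ref. 2, Chapter 5). First, $|f'''(x)[h_1,h_2,h_3]|\le2|h_1|_x|h_2|_x|h_3|_x$. If $r=|z-x|_x<1$, then $z$ is in the domain and

$$(1-r)^2f''(x)\preceq f''(z)\preceq(1-r)^{-2}f''(x). \tag{9}$$

For all $x,z$ in the domain,

$$f(z)\ge f(x)+g(x)^T(z-x)+\omega(|z-x|_x). \tag{10}$$

In particular the level sets are compact. Finally,

$$\Delta(x)\ge\omega(\lambda(x)),\qquad\text{and}\qquad \tfrac13\lambda(x)^2\le\Delta(x)\le\lambda(x)^2\ \text{ if }\lambda(x)\le\tfrac12. \tag{11}$$

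Let $E_i=\int_0^1f''(x_i+\tau s_i)\,d\tau-I$. Then, by (5),

$$v_i=u_i+E_iu_i,\qquad u_j^Tu_i=-u_j^TE_iu_i\quad(i<j). \tag{12}$$

## AN ESTIMATE FOR TRIANGULAR SUMS

Equation (12) expresses the loss of conjugacy as a triangular array. Bounding its entries separately would cost a power of $n$. But when the steps are nearly orthogonal, the Hessian varies only by the square root of the sum of their squared lengths. The next lemma turns this into a logarithmic bound.

The proof borrows two devices from analysis. One is bisection by mass, as used by Christ and Kiselev (Ref. 18). The other is that a threefold iterated sum costs no more than the twofold ones, as in Lyons' extension theorem (Ref. 19).

**Lemma 2:** *Let $u_0,\dots,u_{m-1}$, $m\le n$, be the columns of a matrix of norm at most $2$. Let matrices $E_i$ and numbers $w_i\ge0$ satisfy*

$$\sum_iw_i\le\sigma^2,\qquad\|E_i\|\le\sigma,\qquad\|E_j-E_i\|^2\le w_i+\dots+w_j\quad(i<j).$$

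*Then, for every $\zeta\in\mathbb R^m$ and an absolute constant $C$,*

$$\Big|\sum_i\zeta_iE_iu_i\Big|\le C\sigma\ell\,|\zeta|,\qquad\Big|\sum_{i<j}\zeta_i\zeta_j\,u_j^TE_iu_i\Big|\le C\sigma\ell\,|\zeta|^2.$$

By homogeneity take $\sigma=|\zeta|=1$. Give the index $i$ the mass $w_i+\zeta_i^2+1/m$, and let $\mu(J)$ be the mass of an interval $J$ of indices. The total mass is at most 3. Put $a_i=\zeta_iu_i$ and $a(J)=\sum_{i\in J}a_i$, so that $|a(J)|\le2\mu(J)^{1/2}$.

Split a nonempty interval $J$ at a weighted median $k$ into $J^-$, $\{k\}$ and $J^+$, with $\mu(J^\pm)\le\mu(J)/2$. Write $E_J=E_k$. Then $\|E_i-E_J\|\le\mu(J)^{1/2}$ for $i\in J$.

Repeated splitting of the full interval $J_0$ produces a tree. The intervals at depth $h$ are disjoint and have mass at most $3\cdot2^{-h}$. A nonempty interval has mass at least $1/m$, so there are at most $C\ell$ levels. Terms belonging to empty intervals are omitted below.

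First let $P(J)=\sum_{i\in J}(E_i-E_J)a_i$. Then

$$P(J)=\sum_\pm\big[P(J^\pm)+(E_{J^\pm}-E_J)\,a(J^\pm)\big].$$

The terms other than $P(J^\pm)$ have total norm at most $4\mu(J)$. When the recursion is unrolled, each level contributes at most $4\mu(J)$. Thus

$$|P(J)|\le C\ell\mu(J). \tag{13}$$

Next, for a fixed matrix $M$, let $N_M(J)=\sum_{i<j\text{ in }J}a_j^TMa_i$. Then

$$N_M(J)=\sum_\pm N_M(J^\pm)+a(\{k\}\cup J^+)^TM\,a(J^-)+a(J^+)^TMa_k.$$

The same argument gives

$$|N_M(J)|\le C\ell\,\|M\|\,\mu(J). \tag{14}$$

Finally let $S(J)=\sum_{i<j\text{ in }J}a_j^T(E_i-E_J)a_i$. The terms with $i=k$ vanish, so

$$S(J)=\sum_\pm\big[S(J^\pm)+N_{E_{J^\pm}-E_J}(J^\pm)\big]+a(\{k\}\cup J^+)^T\big[P(J^-)+(E_{J^-}-E_J)a(J^-)\big].$$

By (13) and (14),

$$|S(J)|\le|S(J^-)|+|S(J^+)|+C\ell\mu(J)^{3/2}.$$

At depth $h$ the numbers $\mu(J)^{3/2}$ sum to at most $3(3\cdot2^{-h})^{1/2}$. This is summable over $h$, so $|S(J_0)|\le C\ell$.

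The two sums in the statement equal $P(J_0)+E_{J_0}a(J_0)$ and $S(J_0)+N_{E_{J_0}}(J_0)$. Both are therefore at most $C\ell$ in magnitude. ∎

## APPROXIMATE CONJUGACY OF THE SEARCH DIRECTIONS

It is now shown that a cycle which lowers $f$ only slightly must have used nearly conjugate directions. Nothing is assumed about $H$ or about the distance to $x^*$.

**Theorem 1:** *There is a constant $c_0>0$, depending only on $\beta_1,\beta_2$, with the following property. Let a cycle lower $f$ by $\Gamma^2$, where $\ell\,\Gamma\le c_0$. In coordinates in which $f''(x_0)=I$,*

$$t_i^2\le C\big(f(x_i)-f(x_{i+1})\big),\qquad|x_i-x_0|\le C\Gamma, \tag{15}$$

$$\|U^TU-I\|+\|V-U\|+\|R-I\|\le C\ell\,\Gamma. \tag{16}$$

On the ball $|x-x_0|\le\frac14$, (9) bounds the norm of $f'''$ by $2(4/3)^3<5$. Thus $f''$ is 5-Lipschitz there.

Suppose inductively that $x_0,\dots,x_j$ lie in this ball, that the first estimate in (15) holds for $i<j$, and that the first $j$ columns of $U$ form a matrix of norm at most $\frac32$.

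For a Wolfe search, (10) and (4) give

$$\omega(|s_j|_{x_j})\le-s_j^Tg_j\le\big(f(x_j)-f(x_{j+1})\big)/\beta_1.$$

For an exact search, (10) based at $x_{j+1}$ gives

$$\omega(|s_j|_{x_{j+1}})\le f(x_j)-f(x_{j+1}).$$

If $c_0$ is small, the local norm in question is at most $\frac12$. Then (9) yields the first estimate in (15) for $i=j$, with a constant independent of $j$.

Appending the unit column $u_j$ leaves the norm at most $(\frac94+1)^{1/2}<2$. Consequently

$$|x_{j+1}-x_0|^2\le4\sum_{i\le j}t_i^2\le C\Gamma^2,$$

and $x_{j+1}$ is in the ball.

For $a<b\le j$, a point of step $a$ and a point of step $b$ differ by a combination of $u_a,\dots,u_b$ with coefficients bounded by $t_a,\dots,t_b$. Hence

$$\|E_b-E_a\|^2\le100\,(t_a^2+\dots+t_b^2).$$

Similarly $\|E_b\|^2\le100\sum_{i\le j}t_i^2$ for $b\le j$. Lemma 2 therefore applies to the first $j+1$ columns, with $w_i=100t_i^2$ and $\sigma\le C\Gamma$. For these columns, (12) gives

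$$(V-U)\zeta=\sum_i\zeta_iE_iu_i,\qquad\zeta^T(U^TU-I)\zeta=-2\sum_{a<b}\zeta_a\zeta_b\,u_b^TE_au_a.$$

So $\|V-U\|$ and $\|U^TU-I\|$ are at most $C\ell\Gamma$. For small $c_0$ this restores the bound $\frac32$ and closes the induction. The estimate for $R$ follows from $R-I=U^TU-I+U^T(V-U)$. ∎

## CONVERGENCE OF THE MODIFIED METHOD FOR SELF-CONCORDANT FUNCTIONS

Number the cycles $k=0,1,\dots$. Let $\Delta_k$ and $H_k$ be the gap and the matrix at the start of cycle $k$. If the method stops, all later gaps are taken as zero.

**Theorem 2:** *Let $f$ be self-concordant with a minimizer. For every starting point in the domain, every positive definite $H_0$, and either kind of search,*

$$\Delta_{k+1}\le\Delta_k-c\min(\Delta_k,\ell^{-2})\qquad(k\ge0), \tag{17}$$

$$\Delta_{k+1}\le C\ell^2\,\Delta_k\Delta_{k-1}\qquad(k\ge1). \tag{18}$$

*For exact searches, in addition,*

$$\Delta_{k+1}\le C\ell^2\,\Delta_k^2\qquad(k\ge0), \tag{19}$$

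$$\Delta_{k+1}\le C\ell^4\,\Delta_k^2\,\Delta_{k-1}\qquad(k\ge1). \tag{20}$$

*For either search and $0<\varepsilon<\frac13$, the gap is at most $\varepsilon$ after the number of line searches given in (1). If cycle $k$ is complete and $\ell^2\Delta_k\le c$, all eigenvalues of $H_{k+1}f''(x^*)$ are within $C\ell\Delta_k^{1/2}$ of one.*

Consider first a cycle satisfying the hypothesis of Theorem 1, in the coordinates of that theorem. Write $\theta=\ell\Gamma$, and decrease $c_0$ as needed.

Any vector $w$ in the range of $V$ equals $VR^{-1}U^Tw$. Hence (16) and (7) give

$$|w|\le2|U^Tw|,\qquad|H^+w-w|\le C\theta|w|. \tag{21}$$

By Lemma 1 this applies to $g_0$ and $g_m$.

*The initial gradient.* Both searches satisfy the second condition in (4). With (5) it gives

$$|u_i^Tg_0|=|u_i^Tg_i|\le u_i^Ty_i/(1-\beta_2)\le Ct_i.$$

By (21) and (15), $|g_0|\le C\Gamma$. The gradient is therefore $O(\Gamma)$ at all points within $O(\Gamma)$ of $x_0$. At such points, (9) and (11) show that $\Delta(x)$ and $|g(x)|^2$ agree up to constant factors.

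In particular $\Delta(x_0)\le C\Gamma^2$. A cycle that violates the hypothesis of Theorem 1 lowers $f$ by more than $c_0^2\ell^{-2}$. These two cases prove (17).

*The final gradient.* Let the searches be exact. The matrix $R-D$ has norm at most $C\theta$, and its first column is zero. By (21), (8) and (15),

$$|g_m|^2\le C\theta^2\sum_{j\ge1}t_j^2\le C\theta^2\Delta(x_1).$$

Let $\Delta_k'$ denote the gap after the first search of cycle $k$. Since $\Gamma^2\le\Delta_k$, it follows that

$$\Delta_{k+1}\le C\ell^2\Delta_k\Delta_k' \tag{22}$$

when $\ell^2\Delta_k\le c_0^2$. In the opposite case (22) follows, with a larger $C$, from $\Delta_{k+1}\le\Delta_k'$.

*The first step of the next cycle.* Let either search be used, and suppose $g_m\ne0$. Put $p=H^+g_m$ and $z=x_m-p$. By (21), $|p-g_m|\le C\theta|g_m|$. The Hessian between $x_m$ and $z$ is $I+O(\Gamma)$. Hence

$$|g(z)|\le C\theta|g_m|,\qquad p^Tg_m=(1+O(\theta))|g_m|^2,\qquad f(x_m)-f(z)=(\tfrac12+O(\theta))|g_m|^2.$$

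For small $c_0$ the unit step satisfies (4), so a Wolfe search takes it. An exact search does at least as well. Since $\Delta(z)\le C\theta^2\Delta(x_m)$, applying this to cycle $k-1$ gives

$$\Delta_k'\le C\ell^2\Delta_{k-1}\Delta_k \tag{23}$$

when $\ell^2\Delta_{k-1}\le c_0^2$. In the opposite case (23) follows from $\Delta_k'\le\Delta_k$.

Now (18) follows from (23), (19) from (22), and (20) from the two together.

*Counting cycles.* By (17), after $C(1+\ell^2\Delta_0)$ cycles the numbers $z_k=C\ell^2\Delta_k$ are below $1/e$, where $C\ge1$ in $z_k$ is the constant of (18). They satisfy $z_{k+1}\le z_kz_{k-1}$. From then on $\ln(1/z_k)$ grows at least as fast as the Fibonacci numbers. Each cycle has at most $n$ searches, which proves (1).

*The metric.* For a complete cycle, (21) holds for all $w$, so $\|H^+-I\|\le C\theta$. By (10) based at $x^*$, and then (9), $f''(x^*)=I+O(\Delta_k^{1/2})$. This gives the last assertion. ∎

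Theorem 2 allows the modified method to replace Newton's method in the barrier technique of Ref. 1.

**Corollary:** *Let $\Phi$ be a $\nu$-self-concordant barrier for a bounded convex set, and put $f_\tau(x)=\tau d^Tx+\Phi(x)$. Suppose a point is given at which $\lambda\le1/(6\ell)$ for $f_{\tau_0}$. Then $d^Tx$ can be minimized over the set to accuracy $\varepsilon$ by*

$$O\big(n\ell\sqrt\nu\,\ln(2+\nu/(\tau_0\varepsilon))\big)$$

*line searches of the modified method, applied to the functions $f_\tau$.*

By the definition of a barrier, the gradient of $\Phi$ has dual local norm at most $\sqrt\nu$. So multiplying $\tau$ by $1+\delta$ raises $\lambda$ to at most $(1+\delta)\lambda+\delta\sqrt\nu$. For $\delta=1/(6\ell\sqrt\nu)$ this is at most $1/(2\ell)$, since $\nu\ge1$. By (11) and (17), a bounded number of cycles restores $\lambda\le1/(6\ell)$. At such a point the error in $d^Tx$ is $O(\nu/\tau)$ (Ref. 2, Section 5.3). ∎

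## THE COST OF A LINE SEARCH

It remains to check that the conditioning has not merely been moved into the searches. Call a trial step *too long* if it leaves the domain or violates the first condition in (4). Call it *too short* if it violates only the second.

Consider the following form of the logarithmic bisection used in Ref. 13. Try $\ln\alpha=0$, then $1,2,4,\dots$ or $-1,-2,-4,\dots$ as indicated, until a step is accepted or a bracket is found. Then bisect the bracket in $\ln\alpha$. Each trial costs one evaluation of $f$ and $g$, or a report that the point is outside the domain.

**Theorem 3:** *Let the eigenvalues of $H_0f''(x^*)$ lie in $[1/\kappa,\kappa]$. Every such search in cycle $k$ ends within $C\ln(2+n+k+\Delta_0+\ln\kappa)$ trials.*

Put $\varphi(\alpha)=f(x_i-\alpha p_i)$ and $a=-\varphi'(0)$. Define $\alpha_-<\alpha_+$ by $\varphi'(\alpha_-)=-\beta_2a$ and $\varphi'(\alpha_+)=-\beta_1a$. By convexity, a step that is too short is below $\alpha_-$, and one that is too long is above $\alpha_+$. Every bracket thus contains $[\alpha_-,\alpha_+]$.

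The first condition in (4) holds at $\alpha_+$, so $\beta_1a\alpha_+\le\Delta_0$. At some point of $[0,\alpha_+]$,

$$\varphi''=(1-\beta_1)a/\alpha_+. \tag{24}$$

Self-concordance gives $|(\sqrt{\varphi''})'|\le\varphi''$, so $\sqrt{\varphi''}$ varies by at most $a$ on this interval. Hence $\varphi''\le C(1+\Delta_0)a/\alpha_+$ there, and

$$\ln(\alpha_+/\alpha_-)\ge c/(1+\Delta_0).$$

The number of trials is therefore at most $C\ln(2+\Delta_0+|\ln\alpha_+|)$.

To bound $|\ln\alpha_+|$, take $f''(x^*)=I$. Move from $x^*$ straight to any point of the initial level set, in steps of local norm $\frac12$, the last possibly shorter. Each full step raises $f$ by at least $\omega(\frac12)$, by (10). Each step changes the Hessian by a factor of at most 4, by (9). So on the level set

$$L^{-1}I\preceq f''\preceq LI,\qquad L=4^{1+\Delta_0/\omega(1/2)}.$$

By (3), $H_j\preceq MI$ for $j\le k$, where $M=\kappa+knL$. Each factor in (6) is then at least $1/(LM)$. The least eigenvalue of $H_k$ is thus at least $\kappa^{-n}(LM)^{-kn}M^{-n}$.

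By (24) and (5),

$$\alpha_+=(1-\beta_1)\,\frac{p_i^TH_k^{-1}p_i}{p_i^Tf''(z)p_i}$$

for some $z$ in the level set. Hence $|\ln\alpha_+|\le Cn(k+1)\ln(LM)$, and the bound follows. ∎

## SHARPNESS OF THE LOCAL ESTIMATES

All searches in this section and the next are exact. Let $e_0,\dots,e_{n-1}$ be the coordinate vectors and $\xi_0,\dots,\xi_{n-1}$ the coordinates. Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The examples are built from

$$f(x)=\tfrac12|x|^2+\gamma\,\chi(|x|^2)\,h(x), \tag{25}$$

where $h$ is a cubic form whose third derivative has norm bounded by an absolute constant. For a small absolute $\gamma>0$, this function and its small $C^3$ perturbations are self-concordant. The minimizer of (25) is 0. Write $T=f'''(0)$.

Equations (8) and (12) hold in any coordinates. Together they give

$$u_i^Tg_m=\sum_{j>i}u_i^T(E_j-E_i)s_j. \tag{26}$$

The first example rests on the Hilbert matrix, the classical witness that triangular truncation costs a logarithm (Ref. 20).

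**Theorem 4:** *For every $n\ge3$ there are a self-concordant $f$, a matrix $H_0$, and starting points with arbitrarily small $\Delta_0>0$, such that $\Delta_1\ge c\,\ell^2\Delta_0^2$. Thus the factor $\ell^2$ in (19) is of the best possible order.*

Define a symmetric matrix $K$ by

$$K_{ij}=\frac{(-1)^i-(-1)^j}{j-i}\qquad(i\ne j,\ \ i,j\le n-2),$$

with all other entries zero. It is the commutator of a diagonal sign matrix with the matrix of entries $1/(j-i)$. Hilbert's inequality gives $\|K\|\le2\pi$. Take $h(x)=\xi_{n-1}\,x^TKx$ in (25).

Put

$$\bar x_i=e_{n-1}+(n-1)^{-1/2}\sum_{j=i}^{n-2}e_j\quad(i<n),\qquad\bar x_n=0.$$

Choose $H_0$ so that $\bar x_i^TH_0\bar x_j=\delta_{ij}$ for $i,j<n$.

On the quadratic $\frac12|x|^2$, the cycle from $\bar x_0$ visits these points in order. Indeed, suppose it has reached $\bar x_i$ with $i<n$. By (2), $p_i\in H_0\,\mathrm{span}(\bar x_0,\dots,\bar x_i)$. So $p_i$ is orthogonal to every $\bar x_j$ with $j>i$, and hence to every $e_j$ with $j>i$. It is also orthogonal to the earlier $y_j$, which are multiples of $e_j$. It is nonzero because $\bar x_i$ is not in their span. So $p_i$ is parallel to $e_i$, and the search ends at $\bar x_{i+1}$.

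Now start the cycle for $f$ at $\delta\bar x_0$ and let $\delta\to0$. By continuity, $x_i/\delta\to\bar x_i$ and $u_i\to-e_i$. Near the origin $E_j=\frac12T[x_j+x_{j+1},\cdot,\cdot]$, so (26) telescopes to

$$u_i^Tg_n=\tfrac12T[u_i,\;x_n-x_i,\;x_n-x_{i+1}].$$

For $i\le n-2$ it follows that

$$\frac{|u_i^Tg_n|}{\delta^2}\to\frac{2\gamma}{\sqrt{n-1}}\Big|\sum_{j>i}K_{ij}\Big|=\frac{2\gamma}{\sqrt{n-1}}\sum_{\substack{1\le d\le n-2-i\\ d\text{ odd}}}\frac2d\ \ge\ \frac{2\gamma\ln(n-1-i)}{\sqrt{n-1}}.$$

Summing the squares gives $|g_n|^2\ge c\ell^2\delta^4$ for small $\delta$. Since $\Delta_0\sim\delta^2$ and $\Delta_1\sim\frac12|g_n|^2$, the assertion follows. ∎

The remaining examples use a simple *adjustment*. Suppose an exact search along $s$ has reached the point $z$. Add to $f$ the term

$$\chi(|x-z|^2/\rho^2)\,w^T(x-z),\qquad w\perp s.$$

Take $\rho$ so small that the support excludes all earlier iterates. Then take $w$ so small that the $C^3$ norm of the term is as small as desired. The earlier gradients and the relation $s^Tg(z)=0$ are preserved. By strict convexity the run up to $z$ is unchanged, while $g(z)$ changes by $w$.

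**Theorem 5:** *For every $n\ge2$ there are a self-concordant $f$ and an infinite run of complete cycles along which $\Delta_{k+1}/(\Delta_k^2\Delta_{k-1})$ stays between two positive constants. Hence $(\ln(1/\Delta_k))^{1/k}\to1+\sqrt2$, and the order given by (20) is exact.*

Take $h=\xi_0^2\xi_1$ in (25), so that $T[e_0,e_0,\cdot]=2\gamma e_1$. Let $f$ be any function within $\eta$ of (25) in the $C^3$ norm that has the same value, gradient and Hessian at 0. In this proof, constants implied by $O$ and $\asymp$ may depend on $n$ but not on the small number $\eta$.

For a given cycle put $a=|x_0|$ and $b=|x_1|$. Assume:

- $a\le\eta$ and $0<b\le\eta a$;
- $x_0$ is within angle $\eta$ of $\pm e_0$;
- $x_1$ is within angle $\pi/4$ of $\pm e_1$.

Since $f$ decreases, $x_j$, $s_j$ and $E_j$ are $O(b)$ for $j\ge1$. Also $E_0=\frac12T[x_0,\cdot,\cdot]+O(\eta a)$ and $u_0=-x_0/a+O(b/a)$. Thus

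$$E_0u_0=-\gamma a\,e_1+O(\eta a).$$

By (12), $R=I+O(a)$ and $V=U+O(a)$. By (26),

$$u_0^Tg_m=(E_0u_0)^T(x_1-x_m)+O(b^2),\qquad u_i^Tg_m=O(b^2)\quad(i\ge1).$$

Write $g_m=V\zeta$, so that $R\zeta=U^Tg_m$. It follows first that $g_m$ and $x_m$ are $O(ab)$. Substituting this back, and using the triangular form of $R$, gives

$$|\zeta_0|\asymp ab,\qquad\zeta_i=O(b^2)\quad(i\ge1).$$

Now $x_m=g_m+O(|g_m|^2)$. So the next cycle has $a^+\asymp ab$, and the angle between $x_m$ and $\pm x_0$ is $O(a+b/a)$.

By (7), $H^+v_0=u_0$ and $H^+v_i=v_i+O(a)$. The next search line therefore passes through

$$z=x_m-H^+g_m=\zeta_0E_0u_0+O(ab^2)=\zeta_0a\,(-\gamma e_1+O(\eta)).$$

Its direction is within $O(\eta)$ of $\pm e_0$, so the minimum on it is at $z+O(\eta|z|)$. Hence $b^+\asymp a\,a^+$, and the third assumption holds again if $\eta$ is small.

Fix such an $\eta$. Start at $x_0=\delta e_0+\delta^2e_1$, with $H_0$ chosen so that $H_0g_0$ is parallel to $e_0$. Then $x_1=\delta^2e_1+O(\delta^4)$. As long as the assumptions hold, the recurrences just found keep the sum of $a+b/a$ over the cycles at $O(\delta)$. For small $\delta$, all three assumptions therefore hold forever, and

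$$a_{k+1}\asymp a_kb_k\asymp a_k^2a_{k-1}.$$

Since $\Delta_k\asymp a_k^2$, the ratio in the theorem is bounded above and below. The order is the positive root of $r^2=2r+1$.

It remains to make the cycles complete. This holds if $g_0,\dots,g_{n-1}$ are independent in every cycle. For $1\le j\le n-1$, the span of $g_0,\dots,g_{j-1}$ cannot contain the hyperplane $s_{j-1}^\perp$: its dimension is at most $n-1$, and $s_{j-1}^Tg_{j-1}\ne0$. So an adjustment at $x_j$ moves $g_j$ out of that span.

Starting from (25), make these adjustments successively, with supports excluding 0 and with $C^3$ norms summing to less than $\eta$. The preceding argument applies to each intermediate function, so no iterate is 0. It also applies to the limit function, which is the required example. ∎

## COMPARISON WITH THE DAVIDON AND CONJUGATE GRADIENT METHODS

The last result shows how far apart the methods of Ref. 5 can be on a function that is not quadratic.

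**Theorem 6:** *Fix one of the following methods: Davidon or BFGS with starting matrix $I$, or the Fletcher–Reeves or Polak–Ribière conjugate gradient method. Let it use exact searches, with or without periodic resets. For every $n\ge3$, $N\ge1$ and $\varepsilon>0$ there are a self-concordant $f$ and a starting point with $\Delta_0\le1$ such that:*

- *the chosen method still has gap at least $\frac14$ after $N$ searches;*
- *the modified method, with $H_0=I$, has gap at most $\varepsilon$ after at most $n$ searches.*

Run the chosen method in the plane on $\frac12(\xi_0^2+\xi_1^2)$, from a point of norm $\frac12$ and with the given reset period. Whenever one of the first $N$ searches ends at a zero gradient, make an adjustment there. This produces a strongly convex function $\varphi$, within any prescribed small $\eta$ of the quadratic in the $C^3$ norm, for which the first $N+1$ gradients are nonzero. Put

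$$f_\delta(x)=\varphi(\xi_0,\xi_1)+\tfrac12(1+\delta\xi_2)^2+\tfrac12\sum_{j\ge3}\xi_j^2,$$

and start with $\xi_j=0$ for $j\ge2$. For $\delta>0$ this function is self-concordant, has a minimizer, and has $\Delta_0\le1$.

For $\delta=0$ the chosen method repeats the planar run. Along that run, all denominators in its formulas are positive. Every search direction is a nonzero descent direction along which $f_0$ is strongly convex. The first $N$ iterates therefore depend continuously on $\delta$ at 0. At the $N$th iterate $\frac12(1+\delta\xi_2)^2\to\frac12$ as $\delta\to0$, which gives the first assertion.

For some $\sigma=O(\eta^2)$ independent of $\delta$, the function $\sigma f_\delta$ is also self-concordant. The first cycle of the modified method visits the same points for $\sigma f_\delta$ as for $f_\delta$. Applying (19) to $\sigma f_\delta$ gives $\Delta_1\le C\ell^2\sigma\Delta_0^2$. This is at most $\varepsilon$ if $\eta$ was chosen small enough. ∎

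## CONCLUDING REMARKS

Of the three methods that Myers proved identical on quadratics, only the modified one has a condition-free iteration bound on self-concordant functions of three or more variables. The other two can keep correcting directions they have already explored while a badly scaled direction waits. The projection (2) prevents this. A cycle cannot end until the gradient lies in the span of the observed gradient differences, and Theorem 1 turns that fact into progress comparable to a Newton step.

The reset (3) plays no part in (17) or (19). Its role is to make the first step of the next cycle nearly a Newton step. This gives the doubly exponential rate under Wolfe searches, and raises the guaranteed order per cycle from 2 to $1+\sqrt2$ under exact searches.

Theorem 4 shows that $\ell^2$ is necessary in (19), but it has not been shown to be necessary in the total count (1). All results also assume exact arithmetic. The method may search along a very short vector $Q_ig_i$, and Ref. 5 reports that rounding errors can eventually destroy its descent property. The working precision needed to preserve (1) has not been determined.
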